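# A Few Founder States Identify Every Nonlinear Additive Noise SDE from Its Temporal Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Population snapshots reveal the temporal marginals of a stochastic differential equation (SDE), but not its trajectories. For linear SDEs, Guan et al. showed that identifiability from such data can be certified by inspecting the initial distribution. We prove a criterion of this kind for arbitrary nonlinear drift. An initial distribution on $\mathbb R^d$ with $d$ affinely independent atoms identifies the drift and diffusion of every non-explosive SDE with nondegenerate additive noise and locally bounded measurable drift. No lineage labels are needed. For discrete initial distributions, the condition is also necessary, and it fails exactly when there is a rotational symmetry. If the atoms are finite in number, they also identify the SDE, up to an affine map, through an unknown nonlinear embedding. For smooth SDEs with state-dependent diffusion, almost any $d(d+1)/2$ atoms suffice, and this count is optimal to within two. For sparse causal graphs with uncorrelated noise, the number of atoms can be taken independent of the dimension. The proofs transform the marginals into a wave, in which the contributions of different atoms separate.

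## 1 Introduction

This work shows that one simple experimental design determines every nonlinear additive noise SDE from its temporal marginals. Single-cell sequencing destroys the cells that it measures, and groundwater sensors record concentrations instead of particle paths. In both cases, one observes the law $p_t$ of the state at each time, and wishes to recover the mechanism that moves it.

Guan et al. (2024) settled this question for linear drift. An initial distribution identifies every linear additive noise SDE if and only if it lacks a generalized rotational symmetry. This criterion does not involve the unknown dynamics, so it can be checked before the experiment is run. However, linear drift cannot describe multistability, saturation, or limit cycles, and Guan et al. list nonlinear models as their first open direction.

Their criterion does not carry over directly. A smooth positive density $\rho$ with Lipschitz score, however asymmetric, is stationary for $\mathrm dX_t=\frac c2\nabla\log\rho(X_t)\,\mathrm dt+\sqrt c\,\mathrm dW_t$ for every $c>0$. A guarantee for all nonlinear drifts must therefore use some other feature of the initial distribution.

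We use its atoms, which we call *founder states*. They model a culture grown from a few progenitor states, or a tracer injected at a few points. All descendants are pooled, and an observed individual carries no record of its origin.

### 1.1 Our Contributions

1. We identify additive noise SDEs with arbitrary drift (Section 3).
   - (a) One atom determines the diffusion matrix. It also determines the radial component of the drift about that atom, throughout $\mathbb R^d$ (Theorem 4).
   - (b) Any $d$ affinely independent atoms identify every additive noise SDE. For discrete initial distributions, rotational symmetry is the only obstruction (Theorem 6). The drift may be discontinuous, non-gradient, and unbounded.
   - (c) The conclusion is robust to errors in the initial distribution and in the data (Corollary 7). It also holds, up to an affine map, under an unknown nonlinear observation map (Theorem 8).
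2. We identify smooth SDEs with state-dependent diffusion (Section 4). Almost any $d(d+1)/2$ atoms suffice, and in the plane any five do. We also give explicit initial distributions that identify all such SDEs in every dimension (Theorem 11).
3. We recover the causal graph (Section 5). If each variable has at most $k$ parents and the noise is uncorrelated, then $\binom{k+2}{2}+1$ atoms in general position suffice in every dimension (Theorem 12).

## 2 Background and Related Work

We first fix the model, and then review earlier identifiability results and the origins of our techniques.

### 2.1 Nonlinear SDEs

Throughout, $d\ge2$ and $T>0$. We consider

$$\mathrm dX_t=b(X_t)\,\mathrm dt+H(X_t)^{1/2}\,\mathrm dW_t,\qquad X_0\sim p_0. \tag{1}$$

The pair $(b,H)$ is *admissible* if $b$ is Borel and locally bounded, $H$ is smooth and positive definite with $\|H(x)\|\le C(1+|x|^2)$, and solutions do not explode. By an *additive noise SDE*, we mean an admissible pair with constant $H$.

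Weak solutions are unique in law. Moreover, the law of the process killed on leaving a ball depends only on the coefficients and initial distribution in that ball (Stroock and Varadhan, 1979, Theorems 7.2.1 and 10.1.1). The marginals solve the Fokker–Planck equation

$$\partial_tp_t=L^*p_t,\qquad L=\tfrac12H:\nabla^2+b\cdot\nabla, \tag{2}$$

in the sense of distributions. Under additive noise, Girsanov's theorem shows that $p_t$ is equivalent to Lebesgue measure for $t>0$. If $b$ is smooth, then $p_t$ has a smooth density for $t>0$.

**Definition 1 (Identifying distribution).** The distribution $p_0$ *identifies* a class of SDEs if any two members with the same marginals $(p_t)_{0\le t\le T}$ from $p_0$ satisfy $H=\tilde H$ and $b=\tilde b$ almost everywhere.

### 2.2 Identifiability from Temporal Marginals

Weinreb et al. (2018) emphasized that snapshots can hide rotational motion. Most positive results therefore assume gradient drift, with known diffusivity (Hashimoto et al., 2016; Lavenant et al., 2024) or unknown scalar diffusivity (Guan et al., 2025). Guan et al. (2024) allow rotation and anisotropic noise, but require linear drift.

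The closest nonlinear result is due to Yu and Li (2026). For each fixed uniformly elliptic SDE whose coefficients have roughly $d^2$ bounded derivatives, they prove that a comeager set of initial densities identifies it. This set depends on the unknown SDE, and they ask whether the regularity can be lowered. Nguyen and Malysheva (2026) assume known diffusion, and give a rank condition on the observed scores that determines the drift.

In contrast, our criterion for additive noise is explicit, applies to all SDEs at once, and requires no derivatives. In Section 4, which assumes smooth coefficients, we verify the rank condition of Yu and Li for explicit initial distributions. For latent SDEs, Wang et al. (2026) obtain identifiability from shifts in the diffusion, whereas Theorem 8 uses the marginals of a single population.

### 2.3 Heat Kernels, Waves, and Point Sources

For smooth coefficients, it is classical that line integrals of the drift appear in the short-time expansion of the transition density (Molchanov, 1975). Albeverio and Marinelli (2004) reconstruct a drift from transition probabilities, for which the starting point is known. The transformation between heat and wave equations used in Section 4 is that of Kannai (1977). Helin et al. (2012) use many point sources in a single measurement for the wave equation.

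The difficulty in our setting is that the starting point is not observed. For small $t$, the initial mass nearest to $x$ dominates $p_t(x)$, and all other founders make exponentially smaller contributions. We must recover these contributions without any regularity of the drift.

## 3 Identification of Additive Noise SDEs from Temporal Marginals

In this section, we first separate the founders, and then prove three identifiability theorems.

### 3.1 Separating the Founders

Suppose that $H=I_d$, and put $m=(d-1)/2$. We define

$$a_y(x)=\exp\int_0^1b\big(y+s(x-y)\big)\cdot(x-y)\,\mathrm ds,\qquad E_\kappa(x)=|x|^{-m}e^{-\kappa|x|},$$

and, for real $\kappa>0$,

$$U_\kappa=(2\pi)^m\kappa^{1-m}\int_0^\infty e^{-\kappa^2t/2}\,p_t\,\mathrm dt.$$

We will continue $U_\kappa$ to complex $\kappa=\sigma+i\tau$ with $\tau$ large, where the integral no longer converges. There, the distance to a founder becomes a frequency in $\tau$.

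**Proposition 2 (Spherical wave expansion).** *Let $H=I_d$, let $b$ be bounded with compact support, and let $p_0$ be arbitrary. There is $\sigma_0\ge1$ such that $U_\kappa$ extends to a bounded holomorphic function on $\operatorname{Re}\kappa\ge\sigma_0$, with values in $L^1+L^2$. For each fixed $\sigma\ge\sigma_0$,*

$$U_{\sigma+i\tau}-\sum_{y\text{ atom of }p_0}p_0\{y\}\,a_y\,E_{\sigma+i\tau}(\cdot-y)\longrightarrow0\quad\text{in }L^1+L^2\text{ as }\tau\to\infty. \tag{3}$$

**Proof.** Write $\kappa=\sigma+i\tau$ with $\sigma\ge1$, and $x=r\theta$ with $|\theta|=1$. Note that $|E_\kappa|^2\,\mathrm dx=e^{-2\sigma r}\,\mathrm dr\,\mathrm d\theta$.

*Step 1: the free kernel.* The convolution kernel of $(\kappa^2-\Delta)^{-1}$ and its gradient are

$$\Gamma_\kappa=(2\pi)^{-d/2}(\kappa/r)^{d/2-1}\mathsf K_{d/2-1}(\kappa r),\qquad \nabla\Gamma_\kappa=-(2\pi)^{-d/2}\kappa\,(\kappa/r)^{d/2-1}\mathsf K_{d/2}(\kappa r)\,\theta .$$

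On $\operatorname{Re}z>0$, both Bessel functions are $O(|z|^{-d/2})$ for $|z|\le1$. For $|z|\ge1$, both equal $\sqrt{\pi/(2z)}\,e^{-z}(1+O(1/|z|))$ (Olver et al., 2010, Sections 10.30 and 10.40). With $S_\kappa=2(2\pi)^m\kappa^{1-m}\Gamma_\kappa$, this gives

$$\begin{aligned}
|S_\kappa|&\le C|\kappa|^{-m}r^{1-d},&|\nabla\Gamma_\kappa|&\le Cr^{1-d}&&\text{for }r\le1/|\kappa|,\\
|S_\kappa-E_\kappa|&\le C|E_\kappa|/(|\kappa|r),&|\nabla\Gamma_\kappa|&\le C|\kappa|^m|E_\kappa|&&\text{for }r\ge1/|\kappa|,
\end{aligned} \tag{4}$$

where $C$ depends only on $d$. For $\rho\ge0$, we have $|\kappa^2+\rho^2|=|\kappa+i\rho|\,|\kappa-i\rho|\ge\sigma\max(|\kappa|,\rho)$. Plancherel's theorem therefore gives

$$\|\Gamma_\kappa*u\|_2\le\frac{\|u\|_2}{\sigma|\kappa|},\qquad\|\nabla\Gamma_\kappa*u\|_2\le\frac{\|u\|_2}{\sigma}. \tag{5}$$

*Step 2: continuation.* Give $L^1+L^2$ the norm

$$\|u\|_\kappa=\inf\big\{|\kappa|^m\|u_1\|_1+\|u_2\|_2:\ u=u_1+u_2\big\},$$

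which dominates the usual one. By (4), the part of $S_\kappa$ in $r\le1/|\kappa|$ has norm at most $C/|\kappa|$. The part of $E_\kappa$ there, and the part of $S_\kappa-E_\kappa$ in $r\ge1/|\kappa|$, have $L^2$ norm at most $C|\kappa|^{-1/2}$. Hence

$$\|S_\kappa-E_\kappa\|_\kappa\le C|\kappa|^{-1/2}. \tag{6}$$

Define $P_\kappa u=-2\,\Gamma_\kappa*\nabla\cdot(bu)$. By (4), $\nabla\Gamma_\kappa$ is the sum of a function with $L^1$ norm at most $C/|\kappa|$ and a function with $L^2$ norm at most $C|\kappa|^m\sigma^{-1/2}$. Applying Young's inequality to $u_1$ and (5) to $u_2$, we obtain

$$\|P_\kappa u\|_\kappa\le C\|b\|_\infty\,\sigma^{-1/2}\,\|u\|_\kappa .$$

Choose $\sigma_0$ so that this factor is less than $1/2$ for $\sigma\ge\sigma_0$.

For real $\kappa$, the function $\nu=\frac12\int_0^\infty e^{-\kappa^2t/2}p_t\,\mathrm dt$ lies in $L^1$. By (2), it solves $(\kappa^2-\Delta)\nu=p_0-2\nabla\cdot(b\nu)$. Thus, for real $\kappa\ge\sigma_0$,

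$$U_\kappa=(1-P_\kappa)^{-1}(S_\kappa*p_0). \tag{7}$$

The kernels $\Gamma_\kappa,\nabla\Gamma_\kappa\in L^1$ are holomorphic in $\operatorname{Re}\kappa>0$, so (7) defines the extension. It satisfies $\|U_\kappa\|_\kappa\le2\|S_\kappa\|_\kappa$, which is bounded by (6).

*Step 3: transport along rays.* Fix $\sigma\geq\sigma_0$. For a vector field $F$ with $FE_\sigma\in L^2$, let $A_F(r\theta)=\int_0^rF(s\theta)\cdot\theta\,\mathrm ds$. We claim that

$$\big\|A_FE_\kappa+2\,\Gamma_\kappa*\nabla\cdot(FE_\kappa)\big\|_2\to0\quad\text{as }\tau\to\infty. \tag{8}$$

The first term has norm at most $\sigma^{-1}\|FE_\sigma\|_2$, by Young's inequality in $r$. The second has norm at most $2\sigma^{-1}\|FE_\sigma\|_2$, by (5). These bounds are uniform in $\tau$, so by density we may assume that $F\in C_c^\infty(\mathbb R^d\setminus\{0\})$.

In that case, $A_F$ is smooth, vanishes near the origin, and is independent of $r$ for large $r$. Using

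$$\Delta(r^{-m}w)=r^{-m}\big(\partial_r^2w+r^{-2}\Delta_\theta w-m(m-1)r^{-2}w\big),$$

we find, uniformly in $\tau$,

$$(\kappa^2-\Delta)(A_FE_\kappa)=2\kappa(F\cdot\theta)E_\kappa+O(E_\sigma),\qquad 2\nabla\cdot(FE_\kappa)=-2\kappa(F\cdot\theta)E_\kappa+O(E_\sigma).$$

The sum is bounded in $L^2$. Convolving it with $\Gamma_\kappa$ and using (5) proves (8).

Now take $F=a_0b$. On each ray, $a_0$ is absolutely continuous with derivative $a_0\,b\cdot\theta$, so $A_F=a_0-1$. The same argument applies with any point $y$ as the origin. Writing $E^y_\kappa=E_\kappa(\cdot-y)$, we conclude that

$$\big\|E^y_\kappa-(1-P_\kappa)(a_yE^y_\kappa)\big\|_2\to0\quad\text{for every }y. \tag{9}$$

*Step 4: superposition.* Since $b$ is bounded with compact support, $a_y(x)$ is bounded uniformly in $x$ and $y$. Put $V_\kappa=\int a_yE^y_\kappa\,p_0(\mathrm dy)\in L^2$. Then

$$(1-P_\kappa)(U_\kappa-V_\kappa)=(S_\kappa-E_\kappa)*p_0+\int\big[E^y_\kappa-(1-P_\kappa)(a_yE^y_\kappa)\big]\,p_0(\mathrm dy).$$

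By (6), (9), and dominated convergence, $\|U_\kappa-V_\kappa\|_\kappa\to0$.

It remains to discard the non-atomic part $\mu$ of $p_0$. Its contribution to $V_\kappa$ has squared norm

$$\iint\langle a_yE^y_\kappa,\,a_zE^z_\kappa\rangle\,\mu(\mathrm dy)\,\mu(\mathrm dz).$$

The inner product is the integral of a fixed $L^1$ function against $e^{-i\tau(|x-y|-|x-z|)}$. For $y\ne z$, this phase has nonzero gradient off the line through $y$ and $z$. The inner product therefore tends to zero, by the Riemann–Lebesgue lemma. Since the diagonal is $\mu\otimes\mu$-null, dominated convergence finishes the proof. ∎

We next compare two SDEs and remove the restrictions on the drift. We allow a change of coordinates $\phi$, which will account for both an unknown diffusion and an unknown observation map.

**Proposition 3 (Matching identity).** *Let $X$ and $\tilde X$ solve additive noise SDEs with diffusion $I_d$. Suppose that $\phi(X_t)\sim\tilde X_t$ for $0\le t\le T$, where $\phi$ is a homeomorphism of $\mathbb R^d$. Then the measure $A\mapsto\operatorname{Leb}(\phi(A))$ has a density $J$. For every atom $y$ of $p_0$ and almost every $x$,*

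$$p_0\{y\}\,a_y(x)=J(x)\sum_{z:\ |\phi(x)-z|=|x-y|}\tilde p_0\{z\}\,\tilde a_z(\phi(x)), \tag{10}$$

*where $z$ ranges over the atoms of $\tilde p_0$.*

**Proof.** The density $J$ exists because $p_T$ and $\tilde p_T$ are equivalent to Lebesgue measure. Fix a closed ball $K$, and choose $\ell>\ell_0:=\max_{x\in K}|x-y|$.

Set both drifts to zero outside a large ball. We choose this ball to contain the $\ell$-neighbourhoods of $K$ and $\phi(K)$, so that neither side of (10) changes for $x\in K$. We also choose it so that Lemma 13 applies to both sets. From now on, $p_t,\tilde p_t,U_\kappa,\tilde U_\kappa$ refer to the truncated SDEs.

For measurable $h$ with $|h|\le1$, Lemma 13 gives

$$\Big|\int_Kh\,\mathrm dp_t-\int_{\phi(K)}h\circ\phi^{-1}\,\mathrm d\tilde p_t\Big|\le Ce^{-\ell^2/(2t)}$$

for $t\le T$. After enlarging $C$, this holds for all $t>0$. By Proposition 2, the function

$$\Phi(\kappa)=\int_Kh\,\big(U_\kappa-J\,\tilde U_\kappa\circ\phi\big)\,\mathrm dx$$

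is holomorphic on a half-plane $\operatorname{Re}\kappa\ge\sigma_0$. It is bounded there by a constant $M$ that does not depend on $h$. Applying both parts of Lemma 14, and then taking the supremum over $h$, gives

$$\int_K\big|U_\kappa-J\,\tilde U_\kappa\circ\phi\big|\,\mathrm dx\le Me^{-\ell(\sigma-\sigma_0)}. \tag{11}$$

For fixed $\sigma$, consider the average

$$\frac1\Theta\int_0^\Theta|x-y|^m\,e^{\kappa|x-y|}\,\big(U_\kappa-J\,\tilde U_\kappa\circ\phi\big)(x)\,\mathrm d\tau .$$

Insert (3) for both SDEs, and let $\Theta\to\infty$. The errors in (3) tend to zero in $L^1(K)$ and $L^1(\phi(K))$, so they do not contribute. Each remaining term oscillates in $\tau$ and averages to zero, unless the distance appearing in it equals $|x-y|$. For the first SDE and almost every $x$, only the atom $y$ has this property.

By dominated convergence, the average therefore tends in $L^1(K)$ to the difference of the two sides of (10). This difference does not depend on $\sigma$. By (11), its norm is at most $\ell_0^me^{\sigma\ell_0}Me^{-\ell(\sigma-\sigma_0)}$. Letting $\sigma\to\infty$ shows that it vanishes on $K$, which was arbitrary. ∎

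### 3.2 SDE Identifiability Under Additive Noise

We can now state what one founder reveals, whatever the rest of the population may be.

**Theorem 4 (Information from one founder).** *Suppose that two additive noise SDEs $(b,H)$ and $(\tilde b,\tilde H)$ have the same marginals on $[0,T]$, and that $y$ is an atom of $p_0$. Then $H=\tilde H$, and*

$$\big(b(x)-\tilde b(x)\big)^\top H^{-1}(x-y)=0\quad\text{for almost every }x\in\mathbb R^d. \tag{12}$$

**Proof.** Apply Proposition 3 to $H^{-1/2}X$ and $\tilde H^{-1/2}\tilde X$, with the linear map $\phi=\tilde H^{-1/2}H^{1/2}$ and the atom $y'=H^{-1/2}y$. The left side of (10) is positive, so the sum is nonempty for almost every $x$. There are countably many atoms. Hence some fixed $z$ satisfies $|\phi x-z|^2=|x-y'|^2$ on a set of positive measure, and therefore identically. Comparing quadratic terms gives $\phi^\top\phi=I_d$, that is, $H=\tilde H$.

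Thus $\phi$ is the identity and $J=1$. Off countably many hyperplanes, only $z=y'$ contributes to (10), so $a_{y'}=\tilde a_{y'}$ almost everywhere. Differentiating the logarithms along almost every ray from $y'$ shows that the two transformed drifts have the same radial component. In the original coordinates, this is (12). ∎

Equation (12) still permits motion around the founder. To describe the resulting obstruction, we adapt the generalized rotations of Guan et al. (2024) by allowing an arbitrary centre.

**Definition 5 (Rotational symmetry).** The distribution $p_0$ is *rotationally symmetric* if there are $c\in\mathbb R^d$, $\Sigma\succ0$, and $B\ne0$ with $B\Sigma+\Sigma B^\top=0$, such that $c+e^{B\vartheta}(X_0-c)\sim X_0$ for all $\vartheta\in\mathbb R$.

**Theorem 6 (Identifiability for all additive noise SDEs).** *Every distribution with $d$ affinely independent atoms identifies the class of all additive noise SDEs. If $p_0$ is discrete, then the following are equivalent:*

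1. *$p_0$ identifies the class of all additive noise SDEs.*
2. *$p_0$ is not rotationally symmetric.*
3. *$p_0$ has $d$ affinely independent atoms.*

**Proof.** Let $y_1,\dots,y_d$ be affinely independent atoms. For $x$ outside their affine hull, the vectors $H^{-1}(x-y_i)$ form a basis. Theorem 4 then gives $H=\tilde H$ and $b=\tilde b$ almost everywhere. This proves the first claim, and the implication $3\Rightarrow1$.

Suppose that $p_0$ is rotationally symmetric. With diffusion $\Sigma$ and drift $B(x-c)$, the solution is $c+e^{Bt}(X_0-c)$ plus an independent $\mathcal N(0,t\Sigma)$ variable. Its marginals are $p_0*\mathcal N(0,t\Sigma)$, which are also those of zero drift. Hence $1\Rightarrow2$.

If condition 3 fails, then the atoms lie in an affine subspace of dimension $d-2$. Rotations about this subspace fix every atom, and so preserve the discrete law $p_0$. Hence $2\Rightarrow3$. ∎

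We make two remarks about this result. First, the simulations of Guan et al. (2024) start from the uniform distribution on $d$ linearly independent points. That design was chosen for linear drift, and Theorem 6 shows that it identifies every nonlinear drift under nondegenerate additive noise.

Second, early times need not be observed if the drifts are bounded. By Lemma 15, the interval $[0,T]$ can then be replaced by any set of times with an accumulation point in $(0,\infty)$.

In practice, founders are tight clusters, and finitely many noisy snapshots are taken. To cover this setting, let $\mathcal C_\Lambda$ be the class of additive noise SDEs with $\Lambda$-Lipschitz drift, $|b(0)|\le\Lambda$, and $\Lambda^{-1}I_d\preceq H\preceq\Lambda I_d$. We compare distributions in the bounded Lipschitz metric.

**Corollary 7 (Robustness).**

*(a) Let $p_0$ have $d$ affinely independent atoms. For all $\Lambda\geq1$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Suppose that two members of $\mathcal C_\Lambda$ start from laws within $\delta$ of $p_0$, and that their marginals are within $\delta$ of each other on a $\delta$-net of $[0,T]$. Then*

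$$\|H-\tilde H\|+\sup_{|x|\le\Lambda}|b(x)-\tilde b(x)|<\varepsilon .$$

*(b) The probability densities that identify the class of all additive noise SDEs with Lipschitz drift are comeager in the $L^1$ topology.*

**Proof.** (a) The class $\mathcal C_\Lambda$ is compact under locally uniform convergence. The map $(b,H,p_0,t)\mapsto p_t$ is continuous, by Skorokhod's representation and Grönwall's inequality. A sequence of counterexamples with $\delta\to0$ would therefore have a subsequential limit that contradicts Theorem 6.

(b) Take $\Lambda=n$ and $\varepsilon=1/n$. Let $O_n$ be the union of the open $\delta$-balls from (a), over all eligible $p_0$. The densities in $O_n$ form an $L^1$-open set. To see that it is dense, mix any density with a small mass on $d$ affinely independent points, and then slightly mollify these points. By (a), every density in $\bigcap_nO_n$ is identifying. ∎

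### 3.3 SDE Identifiability Under an Unknown Observation Map

Additive noise may be plausible only in latent coordinates, which are measured through a nonlinear map. We call $f:\mathbb R^d\to\mathbb R^n$ an *embedding* if it is continuous, injective, and proper. Since the marginals reveal the latent distance to each founder, they determine the latent coordinates by trilateration.

**Theorem 8 (Identifiability of latent SDEs).** *Let $X$ and $\tilde X$ solve additive noise SDEs in dimensions $d$ and $\tilde d$. Let $f,\tilde f$ be embeddings such that $f(X_t)\sim\tilde f(\tilde X_t)$ for $0\le t\le T$. Suppose that $p_0$ has finitely many atoms, $d$ of which are affinely independent. Then $\tilde d=d$, and there is an invertible affine map $\phi(x)=Mx+c$ such that*

$$f=\tilde f\circ\phi,\qquad\tilde H=MHM^\top,\qquad\tilde b\circ\phi=Mb\ \text{ almost everywhere}.$$

**Proof.** The support of $f(X_T)$ is the range of $f$, so the two embeddings have the same range. Hence $\phi=\tilde f^{-1}\circ f$ is a homeomorphism, $\tilde d=d$, and $\phi(X_t)\sim\tilde X_t$. It suffices to show that $\phi$ is affine, since Theorem 6 then applies to $\phi(X)$ and $\tilde X$. After linear changes of coordinates, we may assume that $H=\tilde H=I_d$.

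Fix an atom $y$, and put $\psi(w)=|\phi^{-1}(w)-y|$. By (10), for a dense set of $w$ there is an atom $z$ of $\tilde p_0$ with $\psi(w)=|w-z|$. There are finitely many atoms, so by continuity this holds for every $w$.

If $w'$ is close enough to $w$, then any atom that works for $w'$ also works for $w$. Hence $|\psi(w')-\psi(w)|\le|w'-w|$ for $w'$ near $w$. Since this holds at every $w$, the function $\psi$ is $1$-Lipschitz. It vanishes at $\phi(y)$, so $|x-y|\le|\phi(x)-\phi(y)|$. Exchanging the two SDEs gives

$$|\phi(x)-\phi(y)|=|x-y|\quad\text{for every }x\text{ and every atom }y.$$

After composing $\phi$ with a rigid motion or reflection, we may therefore assume that it fixes $d$ affinely independent atoms. Then $\phi(x)$ is either $x$ or its mirror image in the hyperplane through these atoms. By continuity, the choice is constant on each open half-space. By injectivity, it is the same on both. Thus $\phi$ is affine. ∎

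## 4 Identification of SDEs with State-Dependent Diffusion

Multiplicative noise can imitate a change in the drift (Coomer et al., 2022). In this section, we show that additional founders resolve this ambiguity when the coefficients are smooth. Straight rays are replaced by geodesics of the Riemannian metric $H^{-1}$, which is complete by the growth bound on $H$.

Recall that $(y,\eta)$, with $\eta\ne0$, lies outside the wave front set $\operatorname{WF}(u)$ if $\widehat{\chi u}$ decays rapidly in an open cone around $\eta$, for some test function with $\chi(y)\ne0$. We use three facts from Hörmander (1983–1985).

- **(W1)** If $Q$ is a differential operator with smooth coefficients and $Qu=0$, then the principal symbol of $Q$ vanishes on $\operatorname{WF}(u)$ (Theorem 8.3.1).
- **(W2)** If this symbol is also real, then $\operatorname{WF}(u)$ is invariant under its Hamiltonian flow (Theorem 26.1.1).
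- **(W3)** If $\operatorname{WF}(u)$ contains no conormal of a hypersurface, then $u$ can be restricted to it. Every covector in the wave front set of the restriction is the restriction of a covector in $\operatorname{WF}(u)$ (Theorem 8.2.4).

**Definition 9 (Sources and arrival covectors).** A point $y$ is a *source* if $(y,\eta)\in\operatorname{WF}(p_0)$ for every $\eta\ne0$. Suppose that a unit speed geodesic $\gamma$ starts at a source and reaches $x$ at time $s_0>0$. Then $H(x)^{-1}\dot\gamma(s_0)$ is an *arrival covector* at $x$.

By Lemma 16, every atom is a source. So is every corner of the uniform distribution on a parallelepiped or a convex polygon.

**Proposition 10 (Equations satisfied by all marginals).** *Let $(b,H)$ be admissible, with $b$ smooth. Let $Q$ be a differential operator with smooth coefficients on an open set $\Omega$, such that $Qp_t=0$ for $0<t\le T$. Then the principal symbol of $Q$ vanishes on every arrival covector at every $x\in\Omega$.*

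**Proof.** Fix $\gamma$ and $s_0$ as in Definition 9, a closed ball $K\subset\Omega$ centred at $x$, and $\ell>s_0$. Take a ball that contains $\gamma([0,s_0])$ and to which Lemma 13 applies. Modify the model outside this ball, so that $p_0$ has compact support and $(b,H)$ is smooth and equal to $(0,I_d)$ near infinity. For the modified marginals and any $\psi\in C_c^\infty(\operatorname{int}K)$,

$$|\langle p_t,Q^*\psi\rangle|\le Ce^{-\ell^2/(2t)}\quad\text{for all }t>0. \tag{13}$$

Let $u$ solve the wave equation

$$\partial_s^2u=2L^*u,\qquad u(0)=p_0,\qquad\partial_su(0)=0.$$

It is even in $s$. By the energy estimate, it is continuous and grows at most exponentially in the Sobolev space of order $-d$. We have

$$p_t=\int_{\mathbb R}(2\pi t)^{-1/2}e^{-s^2/(2t)}\,u(s)\,\mathrm ds,$$

because both sides solve (2) in this space with the same initial value. Put $F(s)=\langle u(s),Q^*\psi\rangle$. For large real $\kappa$,

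$$\int_0^\infty e^{-\kappa s}F(s)\,\mathrm ds=\frac\kappa2\int_0^\infty e^{-\kappa^2t/2}\langle p_t,Q^*\psi\rangle\,\mathrm dt .$$

The left side is bounded and holomorphic on a half-plane. By (13) and Lemma 14, it is $O(e^{-\ell\operatorname{Re}\kappa})$ there. The Paley–Wiener theorem gives $F=0$ on $[0,\ell]$. Thus $Qu=0$ on $(-\ell,\ell)\times\operatorname{int}K$.

Let $\omega$ be the variable dual to $s$. By (W1), $\operatorname{WF}(u)$ lies in the cone $\omega^2=\xi^\top H\xi$. Put $y=\gamma(0)$ and $\eta=H(y)^{-1}\dot\gamma(0)$. Since $y$ is a source, (W3) shows that $\operatorname{WF}(u)$ contains one of the points $(0,y;\pm1,\eta)$. By evenness, it contains both. By (W2), it then contains

$$\big(s_0,\,x;\,-1,\,H(x)^{-1}\dot\gamma(s_0)\big).$$

Applying (W1) to $Q$, regarded as an operator in $(s,x)$, proves the claim. ∎

**Theorem 11 (Identifiability under state-dependent diffusion).** *Let $(b,H)$ be admissible, with $b$ smooth, and put $D=d(d+1)/2$. Assume one of the following.*

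- *(a) The sources include $D$ points whose configuration lies outside a Lebesgue null set, which depends only on $H$.*
- *(b) The sources are dense in some ball.*
- *(c) $d=2$, and there are at least five sources.*
- *(d) $H$ is constant, and the sources include the vertices of a parallelepiped.*

*Then any SDE with continuous coefficients $\tilde b$ and $\tilde H\succeq0$ that has the same marginals on $[0,T]$ satisfies $(\tilde b,\tilde H)=(b,H)$.*

**Proof.** We first show that each assumption implies the following condition:

$$\text{for a dense set of }x\text{, no nonzero quadratic form vanishes on all arrival covectors at }x. \tag{14}$$

Note that $D$ vectors $\xi_i$ are zeros of a common nonzero quadratic form exactly when the matrices $\xi_i\xi_i^\top$ are linearly dependent. This is a polynomial condition. It fails for the $D$ vectors $e_j$ and $e_j+e_k$, $j<k$.

For (a), fix $x$. Off the cut locus of $x$, which is null, $\exp_x^{-1}$ is a diffeomorphism onto an open set. For a source $y\ne x$ there, $H(x)^{-1}\exp_x^{-1}(y)$ is parallel to an arrival covector. Hence the condition at $x$ fails only for a null set of configurations. We take the union of these sets over rational $x$.

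For (b), the set of sources is closed, so it contains a ball, and (a) applies.

For (c), join five sources to another point $x$ by minimizing geodesics. If two arrive with the same velocity, then one of them passes through the other source. Its initial part is then the unique minimizing geodesic between these two sources, and $x$ lies on its extension. So, for $x$ outside finitely many curves, the five unit velocities are distinct. They determine at least three lines, whereas a nonzero quadratic form in the plane vanishes on at most two.

For (d), the arrival covectors are parallel to $H^{-1}(x-y)$. In suitable affine coordinates, the sources include $e_j$ and $e_j+e_k$, $j<k$. The determinant of the corresponding matrices $(x-y)(x-y)^\top$, viewed as vectors in $\mathbb R^D$, is a polynomial in $x$. It is nonzero at $x=0$, so (14) holds.

Next, let $\mathcal R$ be the open set of points $x$ at which the jets

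$$\big(p_t(x),\nabla p_t(x),\nabla^2p_t(x)\big),\qquad0<t\le T,$$

span $\mathbb R^{1+d+D}$. We claim that $\mathcal R$ is dense. Otherwise, take an open set disjoint from $\mathcal R$, and a point of that set where the span has maximal dimension. Near this point, the span has a basis consisting of the jets at fixed times. It therefore has a smooth, nowhere zero normal vector.

This vector defines a nonzero operator $Q$ of order at most two with $Qp_t=0$ for $0<t\le T$. By Proposition 10 and (14), its second order coefficients vanish. Applying the same two statements to the square of the first order symbol shows that its first order coefficients vanish. One more application of Proposition 10 removes the zeroth order coefficient. This contradiction proves the claim.

We conclude as in Yu and Li (2026, Proposition 1). Put $\bar b=b-\tilde b$ and $\bar H=H-\tilde H$. Subtracting the two Fokker–Planck equations gives

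$$\tfrac12\bar H:\nabla^2p_t+(\nabla\cdot\bar H-\bar b)\cdot\nabla p_t+c\,p_t=0,$$

where the coefficients, including $c$, are distributions independent of $t$. Near a point of $\mathcal R$, the jets at suitable times form a smooth invertible matrix. Multiplying by its inverse gives $\bar H=0$ and $\bar b=0$ on $\mathcal R$. By continuity, they vanish everywhere. ∎

For example, any law that charges each rational point of one small ball identifies all smooth admissible SDEs on the whole of $\mathbb R^d$. In the plane, so does the uniform law on a convex pentagon. The uniform law on a cube distinguishes every smooth additive noise SDE from all continuous alternatives, including those with multiplicative noise.

Appendix A shows that these counts are nearly optimal. A law supported on at most $D-3$ points never identifies Brownian motion. Moreover, (c) has no analogue for $d\ge3$.

## 5 Causal Graph Identification

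We use the causal graph of Guan et al. (2024, Section 4). There is an edge $i\to j$ when $b_j$ depends on $x_i$, and $H_{ij}\ne0$ for $i\ne j$ indicates a shared noise source. For continuous drift, Theorem 6 therefore recovers all directed edges, including feedback loops.

For gene regulatory networks, $d$ founders may be too many. However, each gene typically has few regulators. We call a drift *$k$-sparse* if it is continuous and each component depends on at most $k$ coordinates. These coordinates are not assumed to be known.

**Theorem 12 (Identifiability of sparse networks).** *Let $n=\binom{k+2}2$, and suppose that $p_0$ has atoms $y_0,\dots,y_n$. Let $Y$ be the $n\times d$ matrix with rows $y_i-y_0$. Assume that every set of at most $n$ columns of $Y$ is linearly independent, which holds for almost every choice of atoms. Then $p_0$ identifies the class of additive noise SDEs with diagonal $H$ and $k$-sparse drift.*

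**Proof.** Translate so that $y_0=0$, and consider two such SDEs with equal marginals. By Theorem 4, $H=\tilde H$, and $v=H^{-1}(b-\tilde b)$ satisfies

$$x\cdot v(x)=0,\qquad Yv(x)=0\qquad\text{for all }x. \tag{15}$$

We use the anchored decomposition (see Kuo et al., 2010). Every function is uniquely a sum $\sum_{S\subset\{1,\dots,d\}}f_S$, where $f_S$ depends only on $x_S$ and vanishes whenever $x_l=0$ for some $l\in S$. Since $H$ is diagonal, $v_{j,S}\ne0$ requires $S$ to lie in the parent set of $j$ under $b$ or under $\tilde b$.

Suppose that $v\ne0$. Choose $S$ of maximal size $s\le k$ such that $I=\{j:v_{j,S}\ne0\}$ is nonempty. Let $j\in I\setminus S$ and $S'=S\cup\{j\}$. By maximality, the $S'$-component of the first equation in (15) is

$$\sum_{l\in S'}x_l\,v_{l,S'\setminus\{l\}}=0.$$

The term $l=j$ is nonzero, so some term with $l\in S$ is nonzero too. One of the two parent sets of this $l$ then contains $(S\setminus\{l\})\cup\{j\}$. For each $l$, this leaves at most $2(k-s+1)$ possible values of $j$. Hence

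$$|I|\le s+2s(k-s+1)=\tfrac12(2s)(2k+3-2s)\le\tfrac12(k+1)(k+2)=n.$$

The $S$-component of $Yv=0$ now gives a nontrivial relation among the columns of $Y$ indexed by $I$. This is a contradiction. ∎

For instance, eleven founders identify all such networks with at most three regulators per gene, however many genes there are.

## 6 Discussion

The marginals of a pooled population retain separate information about each of its founders. Under additive noise, each founder supplies one linear equation for the drift at almost every point of the state space. This gives a design rule that needs no knowledge of the dynamics: seed the population at $d$ affinely independent states. For discrete initial distributions, it also shows that the connection between non-identifiability and rotation found by Guan et al. (2024) holds for all nonlinear drifts.

### 6.1 Limitations and Future Work

First, exact identification uses infinitely many observation times. Some condition on the times is necessary, since a rotation that completes full turns between equally spaced snapshots is invisible for every $p_0$. Corollary 7 covers finite data, but gives no rate. Our proof relies on analytic continuation, so it does not directly give a stable estimator.

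Second, the equivalence in Theorem 6 concerns discrete laws. Example 1 shows that it fails for general laws, even with compact support. We do not have a characterization of all identifying distributions.

Finally, we assume autonomous dynamics and nondegenerate noise. Without noise, finitely many founders explore only finitely many curves. Hypoelliptic noise and nonsmooth state-dependent diffusion are natural next cases.

## Appendix A. Non-Identifiable SDEs

In Examples 1 and 2, the coefficients are smooth, elliptic, and constant outside a compact set. Equation (2) then has a unique probability solution, so it suffices to check that the Brownian marginals solve it.

**Example 1 (Non-identifiability without rotational symmetry).** In $\mathbb R^4$, let $\nu$ be uniform on the torus $x_1^2+x_2^2=x_3^2+x_4^2=1$. Put $y=(2,0,2,0)$ and $p_0=\frac12(\nu+\delta_y)$.

A symmetry as in Definition 5 must preserve $\nu$ and fix $y$. It preserves the mean $0$ and covariance $I_4/2$ of $\nu$, so it consists of orthogonal maps. To preserve the torus, it must rotate the two coordinate planes separately. Since it fixes $y$, it is trivial.

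Now consider

$$v(x)=(-x_2x_4,\ x_1x_4,\ x_2x_4,\ -x_2x_3).$$

This is a cross product of gradients, of the type used by Nguyen and Malysheva (2026). It is divergence-free, and it annihilates $x_1^2+x_2^2$, $x_3^2+x_4^2$, and $|x-y|^2$. The Brownian marginals from $p_0$ are functions of these three quantities. They are therefore also the marginals for the drift $\chi(|x|^2)v(x)$, for any $\chi\in C_c^\infty(\mathbb R)$.

**Example 2 (Too few founders for state-dependent diffusion).** Let $p_0$ be supported on $y_1,\dots,y_N$, where $N\le D-3$. We construct a nonzero symmetric matrix field $\bar H\in C_c^\infty$ with

$$(x-y_i)^\top\bar H\,(x-y_i)=0\ \ (i\le N),\qquad\operatorname{tr}\bar H=0,\qquad\sum_{j,k}\partial_j\partial_k\bar H_{jk}=0. \tag{16}$$

We use the standard dimension count in the Weyl algebra. Let $\mathcal W_n$ be the span of the operators $x^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le n$. It has dimension $\binom{n+2d}{2d}$. Composition with the $N+2$ expressions in (16) is a linear map $\mathcal W_n^D\to\mathcal W_{n+2}^{N+2}$. Since $D>N+2$, its kernel is nontrivial for large $n$. Applying a nonzero element of the kernel to a suitable test function gives $\bar H$.

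For small $\varepsilon\neq0$, put $\tilde H=I_d+\varepsilon\bar H$ and $\tilde b=\varepsilon\nabla\cdot\bar H$. The last equation in (16) gives

$$\tilde L^*p=\tfrac12\Delta p+\tfrac\varepsilon2\,\bar H:\nabla^2p .$$

The other equations show that $\bar H:\nabla^2e^{-|x-y_i|^2/(2t)}=0$ for all $i$ and $t$. Thus $(\tilde b,\tilde H)$ has the same marginals as Brownian motion.

**Example 3 (No finite design identifies all diffusions for $d\ge3$).** Let $p_0$ have finite support. Choose a diffeomorphism $\Psi$, equal to the identity outside a ball, that moves the support onto the first coordinate axis. Start two processes from $\Psi(X_0)$: Brownian motion, and Brownian motion with an added rotation in the $(x_2,x_3)$-plane. They have equal marginals. Their images under $\Psi^{-1}$ solve distinct smooth admissible SDEs with equal marginals from $p_0$.

## Appendix B. Additional Proofs

**Lemma 13 (Localization).** *Let $(b,H)$ be admissible, $K$ compact, and $\ell>0$. The following holds for every sufficiently large ball centred at the origin. If $(b',H')$ is admissible and $(b',H',p_0')$ agrees with $(b,H,p_0)$ on the ball, then*

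$$|p_t-p_t'|(K)\le Ce^{-\ell^2/(2t)}\quad\text{for all }t>0.$$

**Proof.** There is $\eta\in C_c^\infty$ with $\eta=2\ell+1$ on $K$ and $\nabla\eta^\top H\nabla\eta\le1$. Indeed, by the growth bound on $H$, a slowly varying function of $\log(1+|x|^2)$ will do. Take any ball containing the support of $\eta$.

The two processes have the same law when killed outside the ball. It therefore suffices to bound, for each process, the probability of being outside the ball at some time $s\le t$ and in $K$ at time $t$. On this event, $\eta(X_t)-\eta(X_s)=2\ell+1$.

If $t\|L\eta\|_\infty\le1$, then the martingale $\eta(X_r)-\eta(X_0)-\int_0^rL\eta(X_q)\,\mathrm dq$ must reach absolute value $\ell$ by time $t$. Its quadratic variation is at most $t$, so this has probability at most $2e^{-\ell^2/(2t)}$. For larger $t$, the claim holds after enlarging $C$. ∎

**Lemma 14 (From small times to complex frequencies).**

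*(a) If $|F(t)|\le Ce^{-\ell^2/(2t)}$ for all $t>0$, then $\int_0^\infty e^{-\kappa^2t/2}F(t)\,\mathrm dt=O(e^{-\ell\kappa})$ as $\kappa\to+\infty$.*

*(b) Let $\Phi$ be holomorphic with $|\Phi|\le M$ on $\operatorname{Re}\kappa\ge\sigma_0$. If $\Phi(\kappa)=O(\kappa e^{-\ell\kappa})$ as $\kappa\to+\infty$, then $|\Phi(\kappa)|\le Me^{-\ell(\operatorname{Re}\kappa-\sigma_0)}$ on this half-plane.*

**Proof.** For (a), note that $\kappa^2t/2+\ell^2/(2t)\ge t/2+\ell(\kappa-1)$ when $\kappa\ge1$.

For (b), let $0<\ell'<\ell$. The function $e^{\ell'(\kappa-\sigma_0)}\Phi(\kappa)$ has exponential type. It is bounded on the ray $[\sigma_0,\infty)$, and bounded by $M$ on the line $\operatorname{Re}\kappa=\sigma_0$. The Phragmén–Lindelöf principle in each quadrant shows that it is bounded on the half-plane. It is therefore bounded by $M$ there. Now let $\ell'\uparrow\ell$. ∎

**Lemma 15 (Analyticity in time).** *For an additive noise SDE with bounded drift and any bounded measurable $h$, the function $t\mapsto\int h\,\mathrm dp_t$ is real analytic on $(0,\infty)$.*

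**Proof.** We may assume that $H=I_d$. For $|\arg\kappa|\le3\pi/8$, the Bessel bounds give $\|\Gamma_\kappa\|_1\le C|\kappa|^{-2}$ and $\|\nabla\Gamma_\kappa\|_1\le C|\kappa|^{-1}$. Thus $1-P_\kappa$ is invertible on $L^1$ for large $|\kappa|$ in this sector. As in (7), the Laplace transform of $p_t$ at $\lambda=\kappa^2/2$ equals $2(1-P_\kappa)^{-1}(\Gamma_\kappa*p_0)$.

For large $\lambda_0$, the transform therefore extends holomorphically to $|\arg(\lambda-\lambda_0)|<3\pi/4$, with norm $O(1/|\lambda-\lambda_0|)$. A function whose Laplace transform has such an extension is holomorphic on $|\arg t|<\pi/4$ (Arendt et al., 2011, Theorem 2.6.1). ∎

**Lemma 16 (Atoms and corners are sources).** *Every atom of $p_0$ is a source. A point $y$ is also a source if, in affine coordinates centred at $y$, the law $p_0$ has density $\rho\,\mathbf 1_{[0,\infty)^d}$ near the origin, with $\rho$ smooth and $\rho(0)>0$.*

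**Proof.** Take $y=0$, and let $\chi$ be a test function of small support with $\chi(0)\ne0$. The average of $\widehat{\chi p_0}$ over a ball tends to $\chi(0)p_0\{0\}$ as the radius grows, uniformly in the centre. Every open cone contains arbitrarily large and distant balls. Hence an atom rules out decay in every cone.

For a corner, let $\xi$ have nonzero entries. Integrating by parts in each variable gives

$$\widehat{\chi p_0}(\lambda\xi)\sim\chi(0)\rho(0)\prod_{j=1}^d(i\lambda\xi_j)^{-1}\quad\text{as }\lambda\to\infty .$$

Such directions are dense, so there is no open cone of rapid decay. ∎
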